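\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\kbinom}{k_{\mathrm{binom}}}
\newcommand{\krad}{k_{\mathrm{rad}}}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Thinning and Matching: Short Proofs of Confidence Bounds for Sample-Based Chance-Constrained Optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner that replaces a chance constraint by a count of sampled violations needs to know how many violations it can tolerate. The analysis of CC-VPSTO by Bruderm\"uller et al.\ gives a binomial threshold, and a smaller threshold for collision avoidance that remains valid when the solution depends on the samples. We derive the guarantees for both, with their original constants, from one observation: discarding violations at random turns the count into a binomial variable with exactly the permitted violation probability. For the binomial threshold, this classical device removes a step from a proof that was already short. For the collision-avoidance threshold the simplification is larger. We draw two sample sets from a common array and ask whether their solutions match. This replaces the theory of Rademacher complexity by the Cauchy--Schwarz inequality, and also gives a less conservative threshold.
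\end{abstract}

\section{Introduction}

Robots operating under uncertainty are often required to keep the probability of a constraint violation below a level $\eta$. As this probability can rarely be computed, a sample-based planner simulates $N$ scenarios and accepts a solution if it fails in at most $k$ of them. The threshold $k$ should make the probability of accepting an unsafe solution at most $\beta$.

The main result of \citet{source}, their Proposition~1, shows that a binomial quantile $\kbinom$ achieves this for a fixed solution. Their Propositions~2 and~3 extend it to validation and to receding-horizon control. Their Propositions~5 and~6 use a separate body of theory to obtain a threshold $\krad$ that covers all trajectories of a ball-shaped robot at once. We show that the binomial argument suffices for all five results. Our contributions are:

\begin{enumerate}
\item A direct proof of the main result and its two extensions by \emph{thinning}, with no external result and no separate comparison of binomial distributions (Propositions~\ref{prop:main}--\ref{prop:mpc}).
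\item A \emph{matching} argument that turns the guarantee for one solution into a guarantee for all solutions (Proposition~\ref{prop:match}).
\item An elementary derivation of $\krad$, together with a threshold whose padding grows like $\sqrt{H\log(em)}$ instead of $mH$, for $m$ obstacles and $H$ time steps (Proposition~\ref{prop:balls}).
\end{enumerate}

The first item is a modest gain. Thinning is folklore, and the best known proof of the main result takes only a few lines. Ours has fewer steps, but we do not claim that it rests on a new or substantially simpler idea. The argument that is new, as far as we know, is the second item.

\section{Related Work}

The threshold $\kbinom$ is the one-sided test of \citet{clopper}. Binomial tails are used in the same way for classifiers by \citet{langford}, for chance constraints by \citet{luedtke}, and for robot policies by \citet{vincent}. The proof in \citet{source} identifies the law of the violation count and then cites the monotonicity of the binomial distribution function in its parameter. \citet[Sec.~1.1]{klenke} single out a coupling as the simplest proof of that monotonicity: count how many of $N$ uniform variables lie below each of two levels. The combined argument involves three binomial counts, the observed one and two auxiliary ones. Thinning realises the same coupling on the observed samples, so that only one law has to be identified.

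Guarantees for all solutions at once go back to the ghost sample of \citet{vc}. Larger ghost samples improve the constants \citep{devroye}. The closest results to Proposition~\ref{prop:match} are those of \citet{catoni} and \citet{leboeuf}. The former uses an array with $N$ rows, exponential moment estimates and data-dependent priors. The latter combines a lower bound on the probability that a binomial variable reaches its mean with symmetrisation and the inversion of a hypergeometric tail. Other routes include repeated subsampling \citep{csikos} and symmetrisation with Jensen's inequality \citep{portier}. The derivation of $\krad$ in \citet{source} rests on the Rademacher generalisation bound, and hence on McDiarmid's inequality, as well as on the lemmas of Massart and Sauer, the VC dimension of balls, and a Rademacher bound for maxima \citep[see][]{mohri}.

We borrow the array from \citet{catoni}. Selecting one random entry per row is familiar from \citet{steinke}, and the probability that two runs of an algorithm agree is a standard quantity in the study of replicability \citep{chase}. Our observation is that bounding this probability from both sides gives a binomial tail directly. The geometric count in the Appendix is classical \citep{cover,dudley}.

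\section{Problem Formulation}

\subsection{Chance-Constrained Optimisation}

Let $X$ be a set of solutions, $\Delta$ a random variable with an arbitrary distribution, and $g$ a measurable constraint function. We say that $x\in X$ \emph{violates} a scenario $\delta$ if $g(x,\delta)>0$. The task is to minimise a cost over $X$ subject to
\[
V(x):=P_{\delta\sim\Delta}[g(x,\delta)>0]\le\eta .
\]
We call $x$ \emph{unsafe} if $V(x)>\eta$. Throughout, $\eta,\beta\in(0,1)$ and $N\ge1$.

\subsection{The Surrogate Constraint}

Given independent samples $D=(\delta_1,\dots,\delta_N)$ of $\Delta$, the surrogate problem imposes
\[
s_N(x;D):=\sum_{i=1}^N\one_{g(x,\delta_i)>0}\le k .
\]
For real $k$, let $C(k;N,p)$ be the probability of at most $k$ successes in $N$ independent trials with success probability $p$. The binomial threshold is
\[
\kbinom(\beta,N,\eta)=\max\{k\in\mathbb{Z}\mid C(k;N,\eta)\le\beta\}.
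\]
It equals $-1$ if no non-negative integer qualifies, in which case nothing is accepted. A statement holds \emph{with confidence $1-\beta$} if it holds for all $D$ outside an event of probability at most $\beta$.

\section{Sample Average Approximation}

\subsection{The Binomial Threshold by Thinning}

We begin with the main result. An unsafe solution produces violations at a rate above $\eta$, and we lower this rate to exactly $\eta$ by ignoring some of them.

\begin{proposition}[{\citealp[Proposition~1]{source}}]\label{prop:main}
If $x\in X$ is fixed and $V(x)>\eta$, then
\[
P[s_N(x;D)>\kbinom(\beta,N,\eta)]\ge1-\beta .
\]
\end{proposition}

\begin{proof}
Using independent coins, keep each violated sample with probability $\eta/V(x)$, and discard all other samples. The samples are then kept independently, each with probability $\eta$. The number $T$ of kept samples is at most $s_N(x;D)$, so
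\[
P[s_N(x;D)\le\kbinom]\le P[T\le\kbinom]=C(\kbinom;N,\eta)\le\beta. \qedhere
\]
\end{proof}

Up to its last inequality, the proof applies verbatim to any threshold $k$ and any $N$ independent events with a common probability $p\ge\theta>0$. With coins of bias $\theta/p$, it reads
\begin{equation}\label{eq:thin}
P[\text{at most $k$ of the events occur}]\le C(k;N,\theta).
\end{equation}

\subsection{Solutions Chosen from Data}

An optimiser selects its solution after seeing samples, whereas Proposition~\ref{prop:main} fixes it in advance. We treat three settings in which a guarantee survives. The first two are those of \citet{source}.

\subsubsection{A-posteriori validation}

In the first setting, the solution is tested on fresh samples.

\begin{proposition}[{\citealp[Proposition~2]{source}}]\label{prop:val}
If a random solution $\hat x$ is independent of $D$, then
\[
P[V(\hat x)>\eta\text{ and }s_N(\hat x;D)\le\kbinom]\le\beta .
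\]
\end{proposition}

\begin{proof}
Condition on $\hat x$ and apply Proposition~\ref{prop:main}.
\end{proof}

\subsubsection{Receding-horizon optimisation}

In the second setting, the available solutions are so similar that few scenarios distinguish them.

\begin{assumption}\label{ass}
There is a measurable set $E$ of scenarios with $P[\Delta\in E]\ge1-\epsilon$ such that each $\delta\in E$ is violated either by every $x\in X$ or by none.
\end{assumption}

\begin{proposition}[{\citealp[Proposition~3]{source}}]\label{prop:mpc}
Under Assumption~\ref{ass}, with confidence $1-\beta$, every $x\in X$ with $s_N(x;D)\le\kbinom$ satisfies $V(x)\le\eta+\epsilon$. This includes any minimiser of the surrogate problem.
\end{proposition}

\begin{proof}
Suppose that some $x_0$ has $V(x_0)>\eta+\epsilon$, as otherwise there is nothing to prove. The set $A=\{\delta\in E\mid g(x_0,\delta)>0\}$ has probability greater than $\eta$. By Eq.~\eqref{eq:thin}, with confidence $1-\beta$, more than $\kbinom$ samples lie in $A$. Every solution violates all these samples, so none is accepted.
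\end{proof}

\subsubsection{Few violation patterns}

In the third setting, solutions may differ widely but have a limited number of behaviours. The \emph{pattern} of $x$ on a list of scenarios is the binary vector recording which of them $x$ violates.

\begin{proposition}\label{prop:match}
Let $X$ be countable and let $q\ge2$ be an integer. Suppose that the solutions in $X$ have at most $K$ patterns on any list of $qN$ scenarios. Then, for every $k$,
\[
P[\,\exists x\in X:\ V(x)>\eta,\ s_N(x;D)\le k\,]\le K\,C\big(k;N,(1-\tfrac1q)\eta\big).
\]
\end{proposition}

\begin{proof}
Call $D$ \emph{misleading} if it accepts an unsafe solution, and let $x(D)$ be the first such solution in a fixed enumeration of $X$. Let $f$ be the probability that $D$ is misleading.

Fill an $N\times q$ array $Z$ with independent samples of $\Delta$. Form $D$ by choosing one entry from each row, uniformly and independently. Form $D'$ by an independent second round of choices from the same array. Each is a list of $N$ independent samples of $\Delta$. Let $W$ be the event that they \emph{match}: both are misleading, and $x(D)$ and $x(D')$ have the same pattern on $Z$.

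\emph{Lower bound.} Given $Z$, let $f_j$ be the probability that $D$ is misleading and $x(D)$ has the $j$th pattern on $Z$. Since $D$ and $D'$ are i.i.d.\ given $Z$, the Cauchy--Schwarz inequality yields
\[
P[W]=\mathbb{E}\sum_j f_j^2\ \ge\ \frac1K\,\mathbb{E}\Big(\sum_j f_j\Big)^2\ \ge\ \frac{f^2}{K}.
\]

\emph{Upper bound.} On $W$ we have $s_N(x(D);D')=s_N(x(D');D')\le k$. Condition on a misleading $D$ and on the positions of its entries. This fixes $x=x(D)$ and leaves the other entries of $Z$ as independent samples of $\Delta$. Independently in each row, $D'$ chooses an entry that is both in a new position and violated by $x$ with probability $(1-\frac1q)V(x)>(1-\frac1q)\eta$. Hence, by Eq.~\eqref{eq:thin},
\[
P[W]\le f\,C\big(k;N,(1-\tfrac1q)\eta\big).
\]
If $f>0$, combine the two bounds and divide by $f$. If $f=0$, the claim is trivial.
\end{proof}

Thus the binomial threshold protects all solutions at once when $\beta$ is replaced by $\beta/K$ and $\eta$ by $(1-\frac1q)\eta$. The Appendix applies this to collision avoidance, where $X$ need not be countable, and recovers $\krad$.

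\section{Discussion and Future Work}

There is little room to shorten the proof of Proposition~\ref{prop:main}. Taking $\beta=C(k;N,\eta)$ for $0\le k<N$, the proposition gives $C(k;N,p)\le C(k;N,\eta)$ for $p>\eta$. Every proof of it therefore also proves the monotonicity of the binomial distribution function.

The proof of Proposition~\ref{prop:mpc} shows how strong Assumption~\ref{ass} is. Either every solution already satisfies the chance constraint at level $\eta+\epsilon$, or the surrogate problem is infeasible with confidence $1-\beta$. Proposition~\ref{prop:match} allows solutions of very different risk, at the cost of the factor $K$. A natural next step is to bound $K$ for via-point trajectories in terms of the number of via-points, which is typically much smaller than the number of time steps.

\section{Conclusion}

Thinning proves the binomial guarantees of CC-VPSTO directly. Applied to two sample sets drawn from one array, it also gives a guarantee for all solutions at once. The collision-avoidance threshold then follows from a count of sign patterns and a bound on a single binomial tail.

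\appendix
\section*{APPENDIX}

\section{The Collision-Avoidance Threshold}

\subsection{Preliminaries}

The only result we quote is the inequality of \citet[Theorem~1]{hoeffding} for a binomial variable:
\begin{equation}\label{eq:hoeffding}
C(Np-t;N,p)\le e^{-2t^2/N}\qquad(t\ge0).
\end{equation}
It serves only to compare binomial quantiles with closed-form thresholds. We also use the following classical count, proved in Sec.~\ref{sec:proofs}.

\begin{proposition}\label{prop:count}
Let $\ell_1,\dots,\ell_M$ be affine functions on $\R^\nu$, where $M\ge\nu\ge1$. As $y$ ranges over $\R^\nu$, the vector $(\one_{\ell_i(y)<0})_{i=1}^M$ takes at most $(eM/\nu)^\nu$ values.
\end{proposition}

\subsection{Ball-Shaped Robot and Obstacles}

A solution $x=(x_1,\dots,x_H)\in X\subseteq\R^{nH}$ lists the centre of the robot at $H$ time steps. Under scenario $\delta$, obstacle $j\in\{1,\dots,m\}$ has centre $p_{j,h}(\delta)\in\R^n$ at step $h$. With combined radius $r>0$, a violation occurs when $\|x_h-p_{j,h}(\delta)\|<r$ for some $j$ and $h$. Put $d=n+1$.

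Part (b) below is Propositions~5 and~6 of \citet{source}. The condition $N\ge d$ is implicit in their use of Sauer's bound, and it cannot simply be omitted (Remark~\ref{rem:N}).

\begin{proposition}\label{prop:balls}
Let $N\ge d$, and fix one of the following thresholds:
\begin{enumerate}
\item[(a)] $k=\kbinom\big(\beta/K_q,\,N,\,(1-\frac1q)\eta\big)$, where $q\ge2$ is an integer and $K_q=(emqN/d)^{dH}$;
\item[(b)] $k=\krad:=\eta N-mH\sqrt{2dN\log(eN/d)}-\sqrt{N\log(1/\beta)/2}$.
\end{enumerate}
With confidence $1-\beta$, every $x\in X$ with $s_N(x;D)\le k$ satisfies $V(x)\le\eta$.
\end{proposition}

\begin{proof}
(a) Treat the radius as part of the solution, and consider first the countable set of pairs $(x,\rho)\in\mathbb{Q}^{nH}\times\mathbb{Q}_{>0}$. With $z_h=\|x_h\|^2-\rho^2$,
\[
\|x_h-p\|<\rho\iff z_h-2\langle x_h,p\rangle+\|p\|^2<0 .
\]
The pattern on $qN$ scenarios is therefore determined by $mHqN$ affine inequalities in $(x_h,z_h)_{h=1}^H\in\R^{dH}$. By Proposition~\ref{prop:count}, there are at most $K_q$ patterns. By Proposition~\ref{prop:match}, with confidence $1-\beta$, no unsafe rational pair is accepted.

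Now let $(x,r)$ be any unsafe pair. The collision inequality is strict, so by continuity of measure $(x,r')$ is unsafe for some $0<r'<r$. Choose a rational $\rho\in(r',r)$ and rational centres $x'_h$ within $\min(\rho-r',r-\rho)$ of $x_h$. The corresponding open balls satisfy
\[
B(x_h,r')\subseteq B(x'_h,\rho)\subseteq B(x_h,r).
\]
Hence $(x',\rho)$ is unsafe, and it is accepted whenever $(x,r)$ is. This proves (a).

(b) We show that $\lfloor\krad\rfloor$ is at most the threshold in (a) for $q=\lfloor eN/d\rfloor$. Write
\[
L=\log(eN/d)\ge1,\qquad R=\sqrt{dNL},\qquad b=\sqrt{N\log(1/\beta)/2}.
\]
We may assume $\krad\ge0$, which forces $N\ge2d$. Then $q\ge2N/d$ and $R\ge\sqrt2\,d$, so $\eta N/q\le d/2\le(\sqrt2-1)R$. Therefore
\[
(1-\tfrac1q)\eta N-\krad=\sqrt2\,mHR+b-\eta N/q\ \ge\ mHR+b ,
\]
and Eq.~\eqref{eq:hoeffding} gives
\[
C\big(\krad;N,(1-\tfrac1q)\eta\big)\le\beta\,e^{-2m^2H^2dL}.
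\]
This is at most $\beta/K_q$, because $\log K_q\le dH(\log m+2L)\le2mHdL$.
\end{proof}

\begin{remark}
By Eq.~\eqref{eq:hoeffding}, part (a) justifies any threshold
\[
k\le(1-\tfrac1q)\eta N-\sqrt{\tfrac N2\Big(dH\log\tfrac{emqN}{d}+\log\tfrac1\beta\Big)}.
\]
Take $n=2$, $m=H=1$, $N=1000$, $\eta=0.25$ and $\beta=0.05$, as in the offline experiment of \citet{source}. With $q=100$, this permits $111$ violations, whereas $\krad$ permits $9$. The improved dependence on $m$ and $H$ comes from counting patterns jointly, and would also follow from other growth-function bounds such as that of \citet{leboeuf}.
\end{remark}

\begin{remark}\label{rem:N}
Part (b) can fail when $N<d$. Take $n=270$, $N=100$, $m=H=r=1$ and $X=\R^n$, with the obstacle uniform on the standard basis vectors. Let $x$ be $1/n$ times the sum of the basis vectors that were not sampled. It collides with exactly those vectors, so $s_N(x;D)=0$ and $V(x)\ge170/270>1/2$ for every $D$. Yet $\krad>24$ for $\eta=1/2$ and $\beta=0.05$.
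\end{remark}

\subsection{Additional Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
For all $M,\nu\ge0$, let $F(M,\nu)$ be the largest possible number of values, so that $F(0,\nu)=F(M,0)=1$. For $M,\nu\ge1$, the first $M-1$ indicators partition $\R^\nu$ into at most $F(M-1,\nu)$ convex sets. If $\ell_M$ is constant, the last indicator splits none of them. Otherwise, every set that it splits meets the hyperplane $\{\ell_M=0\}$, and at most $F(M-1,\nu-1)$ sets do so. Hence
\[
F(M,\nu)\le F(M-1,\nu)+F(M-1,\nu-1).
\]
Induction on $M$ gives $F(M,\nu)\le t^{-\nu}(1+t)^M$ for every $t\in(0,1]$. Taking $t=\nu/M$ and using $1+t\le e^t$ completes the proof.
\end{proof}

\end{document}
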